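# The Exact Power Envelope for Random Global Effects in Dynamic Interaction Event Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreiss, Mammen and Polonik test whether given global covariates explain the baseline intensity of an interaction network. Their global quantities are deterministic, which they motivate by the availability of short-term forecasts. We determine how much power a test can retain when the omitted global effect is fixed only a time $\tau$ in advance and may react to earlier events. We assume that its paths are Hölder of order $s>1/2$, that the total null intensity stays close to $N$ times a given continuous function, and that $\tau$ is a fixed multiple, possibly zero, of $N^{-1/(2s)}$. The limiting minimax power against $L^2$-separated alternatives is then given by a control problem: follow a Brownian motion with a delayed smooth path. The lower bound holds for every such network, even with known parameters. A test built from the optimal tracking error attains it if the parameters are known or have regular pilot estimates. For $L$-Lipschitz effects of size $\rho$ and null intensity $N$, the squared non-centrality is $N^2\rho^4\tau+N^3\rho^8/(2L^2)$. In this case, with $\tau=0$, the kernel $L^2$ test guarantees at most the fraction $512/(15\pi)-10\approx0.865$ of that value, for every bounded, compactly supported kernel and all bandwidths with $h\to0$ and $Nh\to\infty$.

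## 1 Introduction

In interaction data, pairs of actors generate events at rates that depend on the pair and on conditions shared by the whole system. Kreiss, Mammen and Polonik (2021), KMP below, collect the shared conditions in a baseline intensity and test whether it is a parametric function of observed global covariates. Their statistic is an $L^2$-distance between kernel smoothers, following Härdle and Mammen (1993). If $N$ is the effective number of edges and $h$ the bandwidth, their Theorem 3.1 gives the power against deviations of size $(N\sqrt h)^{-1/2}$.

Local covariates may depend on the past in that theory, but everything global is fixed at time zero. KMP regard this as a simplification that is plausible when global quantities can be forecast a short time ahead. Now consider a bike-sharing operator who adjusts prices to recent demand. The resulting system-wide effect is fixed shortly in advance, yet it is correlated with earlier noise. We ask how much power any test can guarantee against such effects, and whether the kernel test achieves it.

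Feedback matters for the following reason. A smooth effect of unknown sign is detected through the positive correlation it creates between nearby residuals. An effect that responds to the events can cancel this correlation by subtracting the observer's running estimate of it. That estimate moves like a Brownian motion, which a smooth and delayed path can follow only approximately. The evidence left in the data lies in the tracking error.

We make this exact for Hölder smoothness $s>1/2$, a stable null intensity, known or regularly estimated parameters, and forecast horizons proportional to $N^{-1/(2s)}$. Suppose, for example, that the null intensity equals $N$, the Hölder constant is $L$, and the effect has $L^2$-norm at least $\rho$, a constant multiple of $N^{-1/2+1/(8s)}$. The best guaranteed power at level $1-\Phi(z)$ then tends to $\Phi(d-z)$, where

$$d^2=N^2\rho^4\Big\{\tau+c_s\big(\sqrt N\rho^2/L\big)^{2/(2s-1)}\Big\}.\tag{1.1}$$

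Here $c_s$ is the value of the tracking problem, and $c_1=1/2$. For $s=1$ and $\tau=0$ we also show that tuning the KMP test cannot attain this power.

For deterministic alternatives, separation rates are classical (Ingster and Suslina, 2003). Exact power over ellipsoids is due to Ermakov (1990) and, for Poisson processes, to Ingster and Kutoyants (2007). The optimal tests there are quadratic. Lepski and Tsybakov (2000) express exact sup-norm constants through a deterministic extremal problem, and our control problem plays a similar role. The closest work on signals that depend on earlier noise is Bull (2017), who finds sup-norm detection rates for semimartingale signals up to logarithms.

The idea of hiding a drift by feedback comes from insider trading (Kyle, 1985; for point processes, Çetin and Xing, 2013). We use a counting process version of the two-point construction of Rásonyi, Schachermayer and Warnung (2009), whose hidden drift is as rough as Brownian motion. For $s=1$ and no delay, our control problem is the bounded velocity follower (Ikeda and Watanabe, 1977; Beneš, Shepp and Witsenhausen, 1980). Our contribution is the identity between minimax power and tracking cost, the test that attains it, and the efficiency bound for kernel tests.

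Section 2 introduces the model and the test. Section 3 states the results and assumptions and gives the main steps of the proof. Section 4 concludes, and the Supplement contains the remaining proofs.

## 2 Model Specification and Test Strategy

Let $(N_{n,ij})$ be a multivariate counting process on $[0,1]$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Its intensities are

$$\lambda_{n,ij}(t)=C_{n,ij}(t)\,\alpha(Z(t);\theta_0)\,\{1+\Delta(t)\}\,\Psi(X_{n,ij}(t);\beta_0).\tag{2.1}$$

We observe the events, the edge indicators $C_{n,ij}$, the local covariates $X_{n,ij}$ and the global covariates $Z$. The last three are predictable. The global effect $\Delta$ is unobserved, and the hypothesis is $H_0:\Delta\equiv0$. Put

$$S=\sum_{i,j}N_{n,ij},\qquad \lambda_0=\alpha(Z;\theta_0)\sum_{i,j}C_{n,ij}\Psi(X_{n,ij};\beta_0).$$

Thus $S$ has intensity $(1+\Delta)\lambda_0$. We write $\hat\lambda$ for $\lambda_0$ evaluated at observed, $\mathcal F_0$-measurable pilot estimates. Both will be close to $Nq(t)$, where $N=N_n\to\infty$ and $q$ is a fixed positive continuous function.

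Fix $s>1/2$, $L>0$ and $\vartheta\ge0$. Let $k=\lceil s\rceil-1$ and

$$[f]_s=\sup_{t\ne t'}\frac{|f^{(k)}(t)-f^{(k)}(t')|}{|t-t'|^{s-k}},\qquad \ell=N^{-1/(2s)},\qquad \rho_N=(N\sqrt\ell)^{-1/2},\qquad\tau=\vartheta\ell.$$

Then $\sqrt N\ell^s=1$, $\sqrt{N\ell}\,\rho_N=\ell^{1/4}$ and $N\ell\to\infty$. The norm of $L^2[0,1]$ is $\|\cdot\|$.

**The tracking problem.** Let $B$ be a Brownian motion with augmented filtration $(\mathcal B_r)$. For processes on $[0,T]$ put $\langle f,g\rangle_T=T^{-1}\mathbb E\int_0^Tfg\,dr$, with norm $\|\cdot\|_T$. Let $\mathcal A_T$ consist of the square integrable $f$ such that $[f]_s\le L$ almost surely and $f(r)$ is $\mathcal B_{(r-\vartheta)^+}$-measurable.

For $\sigma>0$, let $f_T$ be the projection of $\sigma B$ on $\mathcal A_T$, and let $x_T=\sigma B-f_T$ be the tracking error. Define $c_s=\lim_{T\to\infty}\|x_T\|_T^2$ for $\sigma=L=1$ and $\vartheta=0$. Lemma 5.2 shows that $0<c_s<\infty$ and that, in general,

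$$\|x_T\|_T^2\to V(\sigma):=\sigma^2\big\{\vartheta+c_s(\sigma/L)^{2/(2s-1)}\big\}.$$

Let $\mathcal H_T$ be the compact convex subset of $C[0,T]$ defined by $[g]_s\le L$ and $g(0)=\dots=g^{(k)}(0)=0$. We put

$$H_T(x)=\sup\{\langle x,g\rangle_T:\ g\in\mathcal A_T\text{ has paths in }\mathcal H_T\}.$$

**The test.** We compute an approximation of the tracking error from the residuals and correlate it with the next residuals. Call a path functional $x[w]$ *simple* if there is a finite grid $(r_i)$ of $[0,T]$ such that, on $(r_i,r_{i+1}]$, it equals a bounded continuous function of $w(r_0),\dots,w(r_i)$. Section 3.3 chooses $T$ and a step function $t\mapsto x^t$ of simple functionals with $\mathbb E\,x^t[B](r)=0$.

Divide $[0,1]$ into blocks with left endpoints $t_j=j(T+1)\ell$, dropping an incomplete last block. Put $q_j=q(t_j)$ and $\nu_j=N\ell q_j$. For $r\le T$ define $\varsigma_j$ and $\Pi_j$ by

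$$\int_{t_j}^{\varsigma_j(r)}\hat\lambda\,dt=\nu_jr,\qquad \Pi_j(r)=\frac{S(\varsigma_j(r))-S(t_j)-\nu_jr}{\sqrt{\nu_j}}.$$

Our assumptions give $\varsigma_j(r)=t_j+\ell r+o(\ell)$, so these times stay in the block. Let $x_j(r)$ be $x^{t_j}[\Pi_j](r)$ minus the mean it would have if $\Pi_j$ were a standardized Poisson process of rate $\nu_j$. This correction tends to zero. The statistic is

$$U=\sum_jU_j,\qquad U_j=\sqrt{\ell q_j}\int_0^Tx_j\,d\Pi_j,\qquad v^2=\frac T{T+1}\int_0^1q(t)\|x^t[B]\|_T^2\,dt.$$

We reject if $U>vz$. To deal with tall narrow effects, we also divide $[0,1]$ into $\lceil N^{1/(2s+1)}\rceil$ cells $I$ of equal length $h_1$, and reject if

$$\max_I\Big|\int_I\hat\lambda^{-1}dS-h_1\Big|>h_1^{s+1}\log N.\tag{2.2}$$

## 3 Main Results

### 3.1 The Power Envelope

Let $\mathcal M_n$ be the class of models (2.1) that satisfy Assumptions (LL), (P) and (F) of Section 3.2. Fix $A>0$ and $z\in\mathbb R$. Since $\Delta$ is random, we define the worst-case miss probability of a test $\varphi_n$ by

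$$\mathcal R_n(\varphi_n)=\sup_{\mathcal M_n}\mathbb E\big[(1-\varphi_n)\,\mathbf 1\{\|\Delta\|\ge A\rho_N\}\big].$$

Define $d>0$ by

$$d^2=\min\Big\{\int_0^1q(t)V(\sigma(t))\,dt:\ \sigma\ge0,\ \int_0^1q(t)^{-1/2}\sigma(t)\,dt=A^2\Big\}.$$

The function $V'$ is an increasing bijection of $[0,\infty)$. Hence the minimizer $\sigma^*$ is positive and continuous, and for some constant $\omega>0$

$$q^{3/2}V'(\sigma^*)=2\omega.\tag{3.1}$$

**Theorem 3.1.** *Let $s>1/2$.*

*(i) Fix any sequence of null models in $\mathcal M_n$. If $\limsup\mathbb E\varphi_n\le1-\Phi(z)$ along this sequence, then $\liminf\mathcal R_n(\varphi_n)\ge\Phi(z-d)$.*

*(ii) There are tests, depending on $s,L,\vartheta,A,z$ and $q$, whose maximal rejection probability over the null models in $\mathcal M_n$ tends to $1-\Phi(z)$, and for which $\mathcal R_n(\varphi_n)\to\Phi(z-d)$.*

*(iii) We have $c_1=1/2$.*

The alternatives used in (i) arise from the given null models by multiplying all intensities by $1+\Delta$. So the bound holds for each network separately. For $q\equiv1$ and $\rho=A\rho_N$ we have $d^2=V(A^2)$, which is (1.1).

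For the second result, let the null baseline be one and $\lambda_0=\hat\lambda\equiv N$. With $M(t)=S(t)-Nt$, the KMP statistic is

$$T_n=\int_0^1\Big(\frac1{Nh}\int_0^1K\Big(\frac{t'-t}h\Big)dM(t')\Big)^2w(t)\,dt.$$

Here $K$ is a bounded kernel supported on $[-1,1]$ with integral one, and $w\ge0$ is continuous and not identically zero. As in KMP, subtract the diagonal part of $T_n$ and divide by the asymptotic null standard deviation. Call the result $\tilde T_n$.

**Theorem 3.2.** *In this setting let $s=1$ and $\vartheta=0$. For all such $K,w$ and all bandwidths with $h\to0$ and $Nh\to\infty$,*

$$\liminf\mathcal R_n(\mathbf 1\{\tilde T_n>z\})\ge\Phi(z-\sqrt\kappa\,d),\qquad \kappa=\frac{512}{15\pi}-10=0.8649\ldots$$

*The bound is witnessed by alternatives with $\lambda_0\equiv N$.*

**Remark 3.3.** With constant intensity and $w$ close to one, the theorem of KMP assigns to a slowly varying deterministic effect of size $\rho$ a squared non-centrality close to $N^2\rho^4h/(2\|K\star K\|_2^2)$. Formula (1.1) shows how far this expression can be extended to random Hölder effects. For any test, the factor $h/(2\|K\star K\|_2^2)$ is capped by the forecast horizon plus a term due to smoothness. This does not contradict their theorem, whose deviations are deterministic and have derivatives of the same order as their size.

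### 3.2 Assumptions

The following bounds hold almost surely for all $t,t'$. The function $q$, the constant $C_P$ and the sequence $\epsilon_n\to0$ are common to the class.

**Assumption (LL):** (Stable Null Intensity) *We have $|\lambda_0(t)/N-q(t)|\le N^{-1/4}$.*

The corresponding assumption of KMP bounds the fluctuations around the mean by a multiple of $(\log n/N)^{1/2}$, in probability. We use the tolerance $N^{-1/4}$, but impose it surely and around a fixed limit. Within it, the network may depend on the past in any way. We need no exchangeability, mixing or hub condition.

**Assumption (P):** (Pilot Estimation) *The error $e=\lambda_0/\hat\lambda-1$ satisfies $|e|\le C_PN^{-1/2}$, and $|e(t)-e(t')|\le\epsilon_nN^{-1/2}$ if $|t-t'|\le\ell$.*

This is trivial for known parameters. It also holds if the pilot estimates are within $O(N^{-1/2})$ of the truth and the parameter gradient of $\log\lambda_0$ is bounded and asymptotically equicontinuous in time, uniformly near the true value.

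**Assumption (F):** (Forecast Horizon and Smoothness) *We have $|\Delta|\le1/2$ and $[\Delta]_s\le L$, and $\Delta(t)$ is $\mathcal F_{(t-\tau)^+}$-measurable.*

The case $\vartheta=0$ allows every adapted effect with these path properties.

### 3.3 Proof of Theorem 3.1

Part (iii) is contained in Lemma 5.3. The other parts rest on two propositions, proved in Sections 5.3 and 5.4.

**Proposition 3.4.** *For any sequence of null models $P_0\in\mathcal M_n$ there are measures $Q$ and $P_1$ on extensions of their spaces with the following properties. The data have the same law under $Q$ as under $P_0$. The measure $P_1$ is a model in $\mathcal M_n$, and its effect satisfies $Q(\|\Delta\|\ge A\rho_N)\to1$. Under $Q$,*

$$\log(dP_1/dQ)\Rightarrow\mathcal N(-d^2/2,d^2).$$

By Le Cam's first lemma, $P_1$ is contiguous to $Q$, so $P_1(\|\Delta\|\ge A\rho_N)\to1$. Since $\mathbb E_Q\varphi_n=\mathbb E_{P_0}\varphi_n$, the Neyman–Pearson lemma gives $\limsup\mathbb E_{P_1}\varphi_n\le\Phi(d-z)$. This proves (i).

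For (ii), fix $\eta>0$. Approximate $\sigma^*$ by a step function, and apply Lemma 5.2 to its finitely many values with one large $T$. Simple functionals of $B$ are dense among adapted processes, centring is a contraction, and $H_T$ is continuous. We can therefore choose $x^t$ so that, with $x=x^t[B]$ and $\sigma=\sigma^*(t)$,

$$\frac T{T+1}\big(\|x\|_T^2,\ \langle x,B\rangle_T,\ H_T(x)\big)\ \text{ is within $\eta$ of }\ \big(V,\ \tfrac12V',\ \tfrac\sigma2V'-V\big)(\sigma)\tag{3.2}$$

in each coordinate. In particular $v^2=d^2+O(\eta)$. Put

$$\mu_j=\frac{\Delta(t_j)}{\rho_N},\qquad \mu_j'=\ell^{1/4}+\sum_{i=1}^k\frac{\ell^i|\Delta^{(i)}(t_j)|}{\rho_N},$$

$$\Omega_j=\big\{\ell^{1/4}(|\mu_j|+\mu_j')\le(\ell/h_1)^{1/2}\log^2N\big\}.$$

Then $\Omega_j\in\mathcal F_{t_j}$, and the bound defining it tends to zero. Write $\mathbb E_j$ and $\operatorname{Var}_j$ for conditioning on $\mathcal F_{t_j}$.

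**Proposition 3.5.** *Let $x=x^{t_j}[B]$. On $\Omega_j$, uniformly in $j$ and over $\mathcal M_n$,*

$$\mathbb E_jU_j\ge\ell Tq_j\big\{\sqrt{q_j}\,\mu_j^2\langle x,B\rangle_T-H_T(x)\big\}-\ell R_j,$$

*where $R_j=o(1)(1+\mu_j^2)+C\mu_j'(|\mu_j|+\mu_j')$. Moreover, $\operatorname{Var}_jU_j=\ell Tq_j\|x\|_T^2+o(\ell)$ and $\mathbb E_jU_j^4\le C\ell^2$. Under $H_0$, $\mathbb E_jU_j=o(\ell)$. The constants may depend on $T$ and the functionals.*

We first reduce to the events $\Omega_j$. The expression inside the absolute value in (2.2) equals $\int_I\Delta+O(h_1N^{-1/2})$ plus a martingale increment. By Bernstein's inequality, with probability tending to one all these increments are below half the threshold. Under $H_0$, the rule (2.2) thus rejects with vanishing probability.

In general, outside an event of vanishing probability, either (2.2) rejects or all cell averages of $\Delta$ are $O(h_1^s\log N)$. A polynomial of degree $k$ is determined by its averages on $k+1$ adjacent cells. In the second case Taylor's formula therefore gives $\sup|\Delta|=O(h_1^s\log N)$. By the interpolation inequality (5.1) on intervals of length $\ell$, every $\Omega_j$ then occurs.

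Next let $D=\|\Delta\|^2/\rho_N^2$. Apply (5.1) on intervals of length $\rho_N^{1/s}$, which is of larger order than $\ell$. This gives $\ell\sum_j\mu_j'^2=o(1+D)$, and shows that the dropped block contributes $o(1+D)$ to $D$. On block $j$ we have $|\Delta-\Delta(t_j)|\le C\rho_N\mu_j'$. Hence

$$(T+1)\ell\sum_j\mu_j^2=D+o(1+D),\qquad \ell\sum_jR_j=o(1+D).$$

By (3.1), $\frac12\int q\sigma^*V'(\sigma^*)=\omega A^2$. Summing Proposition 3.5 and using (3.1) and (3.2), we obtain on $\bigcap_j\Omega_j$

$$\sum_j\mathbb E_jU_j\ge d^2+\omega(D-A^2)-(C_0\eta+o(1))(1+D),$$

where $C_0$ depends only on $q$. If $C_0\eta<\omega$ and $D\ge A^2$, this is at least $d^2-C_0\eta(1+A^2)-o(1)$.

Finally, replace $U_j-\mathbb E_jU_j$ on $\Omega_j^c$ by an independent centred normal variable with variance $\ell Tq_j\|x^{t_j}[B]\|_T^2$. By the martingale central limit theorem, the sum of the resulting differences converges to $\mathcal N(0,v^2)$ along every sequence of models. So the test has asymptotic level $1-\Phi(z)$ uniformly, and $\limsup\mathcal R_n\le\Phi(z-d)+O(\eta)$. Letting $\eta$ tend to zero sufficiently slowly with $n$, and using (i), proves (ii). ∎

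## 4 Conclusion

A short forecast horizon does not make a global effect equivalent to a deterministic one. For $s>1/2$, a stable null intensity and horizons proportional to $N^{-1/(2s)}$, the guaranteed power is determined by how well the effect can follow a Brownian motion. In the Lipschitz case with constant intensity and no delay, the kernel $L^2$ test falls strictly short of this power.

We have evaluated $c_s$ only for $s=1$. We have not treated exact power for $s\le1/2$ or for longer horizons, nor adaptation to the constants of the class. Theorem 3.2 bounds the efficiency of kernel tests but does not identify the best kernel.

# Supplement

## 5 Proofs

### 5.1 Prerequisites

Taylor's formula and the equivalence of norms on polynomials give, on any interval $I$ and for $i\le k$,

$$|I|^i\sup_I|f^{(i)}|\le C\big(|I|^{-1/2}\|f\|_{L^2(I)}+|I|^s[f]_s\big).\tag{5.1}$$

Let $M$ be a compensated counting process with intensity $O(N)$, and let $g$ be predictable with $|g|\le1$. Bernstein's inequality bounds the probability of $|\int_Ig\,dM|\ge y$ by $2\exp\{-cy^2/(N|I|+y)\}$. Consequently

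$$\Big\|\int_Ig\,dM\Big\|_{L^p}\le C_p(1+N|I|)^{1/2}.\tag{5.2}$$

We use three further standard results (Brémaud, 1981; Andersen et al., 1993).

- **Girsanov.** If $g$ is bounded, predictable and bounded below by a constant exceeding $-1$, the stochastic exponential of $\int g\,dM$ is a probability density that multiplies the intensities by $1+g$.
- **Watanabe.** A counting process with compensator $\nu r$ is a Poisson process with respect to its filtration.
- **Rebolledo.** Martingales converge to a Gaussian martingale if their predictable covariations converge in probability to continuous deterministic limits and the Lindeberg condition holds. Their optional variations have the same limits. The corresponding statement holds at a single time.

### 5.2 Supporting Lemmas

**Lemma 5.1.** *Let $W$ be càdlàg and zero on $(-\infty,0]$, with $\|W(r)-W(r')\|_{L^p}\le C_p(1+|r-r'|)^{1/2}$ for all $p$. For every $\eta>0$ there is a process $F^0$ such that $F^0(r)$ depends only on $W$ up to time $r-\vartheta$, and*

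$$[F^0]_s\le\eta,\qquad\sup_r\|W(r)-F^0(r)\|_{L^4}\le C,\qquad|F^0(r)|\le C\log(2+|r|)\sup|W|.$$

*The constant $C$ depends only on $s,\eta,\vartheta$ and the $C_p$.*

*Proof.* We clip the terms of a one-sided reproducing formula of the kind used by Rychkov (1999). Let $G$ be a smooth probability density supported on $[1,2]$. Put $G_i(r)=2^{-i}G(2^{-i}r)$ and $D_i=(G_i-G_{i+1})*W$. Then

$$G_{i_0}*G_{i_0}*W=\sum_{i\ge i_0}(G_i+G_{i+1})*D_i,$$

and the terms with $2^i>r$ vanish at $r$. Fix $\gamma\in(1/2,s)$, and define $F^0$ by this sum with $D_i$ clipped to $[-2^{i\gamma},2^{i\gamma}]$.

The $i$th term has seminorm at most $C2^{i(\gamma-s)}$. A large $i_0$ thus gives the seminorm bound and the delay. Counting the nonzero terms gives the last bound.

Since $\|D_i(r)\|_{L^p}\le C_p'2^{i/2}$, clipping changes $D_i(r)$ in $L^4$ by at most $C_p''2^{ip/2-i\gamma(p-1)}$. This is summable in $i$ for large $p$. The left side of the formula differs from $W$ by $O(2^{i_0/2})$ in $L^4$. ∎

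**Lemma 5.2.** *The projection $f_T$ exists and has paths in $\mathcal H_T$, and $\mathbb Ex_T(r)=0$. We have $0<c_s<\infty$. As $T\to\infty$,*

$$\|x_T\|_T^2\to V(\sigma),\qquad\langle x_T,B\rangle_T\to\tfrac12V'(\sigma),\qquad H_T(x_T)\to\tfrac\sigma2V'(\sigma)-V(\sigma),$$

*and*

$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x_T^2-R)^+dr=0.\tag{5.3}$$

*Proof.* The set $\mathcal A_T$ is convex and symmetric. It is closed by (5.1) and the Arzelà–Ascoli theorem. So the projection exists and is unique, and it is therefore odd in $B$. This gives $\mathbb Ex_T(r)=0$. The value and derivatives of $f_T$ at zero are deterministic, and hence vanish.

Let first $\vartheta=0$, and write $V_T=\|x_T\|_T^2$. Cut $[0,T]$ into $J=\lfloor T/T_0\rfloor$ pieces of length $T_0$ and a remainder. Let $\bar x$ be the concatenation of the optimal errors for the Brownian increments on these pieces, and zero on the remainder.

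Given the past, $f_T(iT_0+\cdot)-\sigma B(iT_0)$ is admissible on the $i$th piece. Every admissible $g$ satisfies the projection inequality $\|\sigma B-g\|_{T_0}^2\ge V_{T_0}+\|g-f_{T_0}\|_{T_0}^2$. Summing over the pieces gives

$$V_T\ge(JT_0/T)V_{T_0}+\|x_T-\bar x\|_T^2.$$

Hence $V_T\to\sup_TV_T$. The limit is finite by Lemma 5.1 and positive because $\sigma B\notin\mathcal A_T$. The same inequality makes $\limsup_T\|x_T-\bar x\|_T$ arbitrarily small for large $T_0$. As $\bar x$ repeats one square integrable law, (5.3) follows. Rescaling time by $(\sigma/L)^{2/(2s-1)}$ identifies the limit as $V(\sigma)$.

For $\vartheta>0$ and $f\in\mathcal A_T$,

$$\mathbb E(\sigma B(r)-f(r))^2=\sigma^2(r\wedge\vartheta)+\mathbb E\big(\sigma B((r-\vartheta)^+)-f(r)\big)^2.$$

So $f_T$ is the undelayed solution for the horizon $T-\vartheta$, shifted by $\vartheta$ and extended by zero. This adds $\sigma^2\vartheta$ to the limit and preserves (5.3).

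Finally, $V_T(\sigma)$ is a squared distance from a convex set. It is convex in $\sigma$, with derivative $2\langle x_T,B\rangle_T$. Pointwise convergence of convex functions to a differentiable limit implies convergence of the derivatives. The projection property gives $H_T(x_T)=\langle x_T,f_T\rangle_T=\sigma\langle x_T,B\rangle_T-V_T$. ∎

**Lemma 5.3.** *Let $s=1$ and $\vartheta=0$. Then $c_1=1/2$. If $\mathsf P$ denotes projection on the first Wiener chaos, applied at each time, then $\|\mathsf Px_T\|_T^2/\|x_T\|_T^2\to\kappa$.*

*Proof.* By scaling, take $\sigma=L=1$. We recall the classical solution of the control problem. Let $f$ be admissible with $f(0)=0$. Tanaka's formula writes $|B-f|(r)$ as $\tilde B(r)-r$ plus a nondecreasing process, where $\tilde B$ is a Brownian motion. So $|B-f|$ dominates the Skorokhod reflection of $\tilde B(r)-r$. Equality holds when $B-f$ is the strong solution of

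$$dX=dB-\operatorname{sgn}(X)\,dr,\qquad X(0)=0.$$

Thus $x_T=X$. The law of $|X(r)|$ increases to the exponential law with rate 2, whose second moment is $1/2$.

Let $X'$ be the stationary solution driven by $B$, with an independent initial value. The gap $|X-X'|$ is nonincreasing, and it decreases at rate 2 while the signs differ. By recurrence it tends to zero, also in $L^2$. By stationarity, $\mathsf PX'(r)=\int_0^rg(r-r')\,dB(r')$ for a fixed $g\in L^2(0,\infty)$. It remains to show that $2\int g^2=\kappa$. For the related spectrum of $X'$, see Caughey and Dienes (1961).

For $p>0$ put $y=\sqrt{1+2p}$ and

$$u(x)=\frac xp-\frac{\operatorname{sgn}(x)}{p^2}\big(1-e^{-(y-1)|x|}\big).$$

This function has a Lipschitz derivative and solves $pu-\frac12u''+\operatorname{sgn}(x)u'=x$ for $x\neq0$. Itô's formula gives

$$\int_0^\infty e^{-pr}X'(r)\,dr=u(X'(0))+\int_0^\infty e^{-pr}u'(X'(r))\,dB(r).$$

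Multiply by $\int_0^\infty e^{-pr}dB$ and take expectations. This yields the Laplace transform

$$\hat g(p)=\mathbb Eu'(X'(0))=\frac{2(y+3)}{(y+1)^3}.$$

The formula extends analytically to the right half-plane. On the imaginary axis write $y=\cosh t+\mathrm i\sinh t$ and $c=\cosh t$. By Plancherel's theorem,

$$\int g^2=\frac1\pi\int_0^\infty\frac{(c^2+3c+4)(2c^2-1)}{c^3(c+1)^3}\,dt.$$

The integrand equals

$$-\frac8c+\frac9{c^2}-\frac4{c^3}+\frac8{c+1}+\frac1{(c+1)^2}-\frac2{(c+1)^3}.$$

Without their coefficients, these six terms have integrals $\pi/2,\ 1,\ \pi/4,\ 1,\ 1/3$ and $2/15$. Hence $\int g^2=256/(15\pi)-5$. ∎

### 5.3 Proof of Proposition 3.4

Let $M=S-\int\lambda_0\,dt$. We fix a small $\eta>0$ and let it tend to zero at the end.

*Step 1: an invisible effect.* Choose $b$ with $1/b\in\mathbb N$ and $\ell^{1-1/(4s)}\ll b\ll\ell^{1/2}$. This is possible because $s>1/2$, and it gives

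$$\rho_Nb^{-s}\to0,\qquad N\rho_N^2b\to0,\qquad\ell/b\to0.$$

On the period $[ib,(i+1)b)$, let $\sigma(t)$ be the smallest multiple of $\eta$ exceeding $\sigma^*(ib)+\eta$, and put

$$a(t)=\rho_N\,\sigma(t)^{1/2}q(ib)^{-1/4}\zeta(t/b).$$

Here $\zeta$ is smooth and 1-periodic, takes values in $[0,1]$, and vanishes near the integers. We take $\zeta=1$ outside a subset of $[0,1]$ of measure at most $\eta$, small enough that $\liminf\|a\|/\rho_N>A$.

Add to $\mathcal F_0$ independent symmetric signs $\xi_i$, one per period, and let $\xi(t)$ be the current sign. On each period solve

$$dm=a(1-m_-^2)\,dM,\qquad m(ib)=0.$$

For large $n$ the solution stays in $(-1,1)$. Put $u=a(\xi-m_-)$. Since $\xi(1-m^2)=(1+\xi m)(\xi-m)$, we have $d(1+\xi m)=(1+\xi m_-)u\,dM$ within each period. The stochastic exponential of $\int u\,dM$ therefore ends at $\prod_i(1+\xi_im_i)$, where $m_i$ is the terminal value of $m$ on period $i$.

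Let $Q$ have this density. Under $Q$ all intensities are multiplied by $1+u$. Averaging the density over the signs gives one, so $Q=P_0$ on the original space. In Steps 2 to 4, all random quantities live on that space, and $(\mathcal F_t)$ is its filtration.

*Step 2: the process to be followed.* The effect $u$ violates (F) because $am$ is rough and reacts at once. Put $W(r)=\sqrt N\,(am)(\ell r)$, extended by zero. As $a$ vanishes near the ends of the periods,

$$d(am)=a'm\,dt+a^2(1-m_-^2)\,dM.$$

By (5.2), $\|m(t)\|_{L^p}\le C\rho_N\sqrt{Nb}\to0$. The drift of $W$ is thus $O(\sqrt{\ell/b})$ per unit of $r$, and $W$ itself is $O(\sqrt{b/\ell})$, both in $L^p$. Use the first bound and (5.2) for $|r-r'|\le b/\ell$, and the second bound otherwise. This verifies the hypothesis of Lemma 5.1 uniformly in $n$. Let $F^0$ be the process it provides.

For the rest of this proof, the blocks are $[jT,(j+1)T]$ and $t_j=jT\ell$. Put $\sigma_j=\sigma(t_j)$, $\zeta_j=\zeta(t_j/b)$ and

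$$B_j(r)=\frac{M(t_j+\ell r)-M(t_j)}{\sqrt{N\ell q(t_j)}}.$$

For fixed $T$, the same estimates give

$$W(jT+r)-W(jT)=\zeta_j^2\sigma_jB_j(r)+o(1)\tag{5.4}$$

in every $L^p$, uniformly in $j$ and $r\le T$.

The predictable variation of $B_j$ is surely $r+o(1)$, and its jumps tend to zero. This remains true after conditioning on any event in $\mathcal F_{t_j}$. By Rebolledo's theorem, the conditional law of $B_j$ converges to Wiener measure, uniformly in $j$ and in the past. Its moments are bounded by (5.2).

*Step 3: optimal tracking on a block.* For each of the finitely many values of $\sigma_j$, take $f_T$ from Lemma 5.2 with $L-4\eta$ in place of $L$. We approximate it by a continuous rule. Delay $f_T$ by the mesh of a fine dyadic grid, take the conditional expectation given the increments of $B$ on that grid, and mollify in these increments.

Each operation keeps the paths in the compact convex set $\mathcal H_T$ for the constant $L-4\eta$. We obtain a continuous function $\Gamma_j[B]$ of finitely many increments with $\|\Gamma_j[B]-f_T\|_T\le1/T$. Its value at $r$ uses $B$ only up to time $(r-\vartheta)^+$. On block $j$ define

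$$F_j(jT+r)=W(jT)+\zeta_j^2\Gamma_j[B_j](r),\qquad \bar x(jT+r)=\zeta_j^2\big(\sigma_jB_j-\Gamma_j[B_j]\big)(r).$$

Set $\bar x=0$ on an incomplete last block. By (5.4), $W-F_j=\bar x+o(1)$ in $L^p$.

The block integrals of $\bar x^2$ have bounded second moments, and their conditional means converge uniformly to the Brownian values. For large $T$, Chebyshev's inequality for martingale differences and Lemma 5.2 give

$$\ell\int_0^{1/\ell}q(\ell r)\bar x(r)^2dr=d^2+O(\eta)+o_P(1).\tag{5.5}$$

*Step 4: joining the blocks.* Let $y_j=F_j-F^0$ on block $j$, so that $[y_j]_s\le L-3\eta$. By (5.3), the $L^4$ bound of Lemma 5.1 and the convergence in Step 2,

$$\lim_{R\to\infty}\limsup_{T\to\infty}\limsup_{n\to\infty}\max_j\frac1T\,\mathbb E\int(y_j^2-R)^+dr=0.\tag{5.6}$$

Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes near both endpoints, and put $\chi_j(r)=\chi(r/T-j)$ on block $j$. By (5.6), we can make $\{\chi\ne1\}$ so small that $\limsup_n\max_jT^{-1}\mathbb E\int(1-\chi_j)^2y_j^2\le\eta/2$ for all large $T$.

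Given $\delta>0$, stop $y_j$ when $\max_{i\le k}T^{i-s}|y_j^{(i)}|$ first reaches $\delta$, and continue it by its Taylor polynomial of degree $k$. If the threshold is reached or exceeded at the start of the block, use zero instead. The result $\tilde y_j$ satisfies, surely,

$$[\tilde y_j]_s\le L-3\eta,\qquad|\tilde y_j^{(i)}|\le C\delta T^{s-i}\quad(i\le k).$$

Define $F=F^0+\sum_j\chi_j\tilde y_j$, summing over complete blocks.

By Leibniz's rule, $[\chi_j\tilde y_j]_s\le L-3\eta+C_\chi\delta$ within a block. Two points in different blocks either both lie where the cut-offs vanish, or are at distance at least $c_\chi T$. In the latter case the Hölder quotient of the sum is at most $C_\chi\delta$. Choosing $C_\chi\delta\le\eta$, we get $[F]_s\le L-\eta$. For large $T$, $\chi_j$ vanishes on the first $\vartheta$ units of its block. Hence $F(r)$ is $\mathcal F_{\ell(r-\vartheta)^+}$-measurable.

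It remains to bound the cost of stopping. Apply (5.1) on an interval whose length is a sufficiently small multiple of $T$. It shows that stopping forces $\int y_j^2\ge c_\delta T^{2s+1}$, an event of probability $O(T^{-2s})$. On this event

$$\int(F_j-F)^2\le2\int y_j^2+CT^{2s+1}\le C_\delta\int y_j^2.$$

By (5.6), the expected contribution of this event, divided by $T$, vanishes as $T\to\infty$. Without stopping, $F_j-F=(1-\chi_j)y_j$. We can thus fix $T$ so large that

$$\limsup_n\ \ell\,\mathbb E\int_0^{1/\ell}(W-F-\bar x)^2dr\le\eta.\tag{5.7}$$

*Step 5: the alternative.* Put

$$\Delta(t)=a(t)\xi(t)-N^{-1/2}F(t/\ell).$$

We have $[a\xi]_s=O(\rho_Nb^{-s})\to0$ and $\sqrt N\ell^s=1$. Also $\sup|\Delta|=O(\rho_N\log N)$ by Lemma 5.1. So (F) holds in the enlarged filtration for large $n$. Define $P_1$ by the stochastic exponential of $\int\Delta\,dM$. Assumptions (LL) and (P) are pathwise and remain valid.

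The signs cancel in the difference

$$\sqrt N(\Delta-u)(\ell r)=W(r-)-F(r).$$

By (5.5) and (5.7), $\Delta-a\xi=(\Delta-u)-am_-$ has norm $o_Q(\rho_N)$. Therefore $Q(\|\Delta\|\ge A\rho_N)\to1$.

Now let $\eta\to0$ so slowly with $n$ that this convergence, Assumption (F) and $\sup(|\Delta|+|u|)\to0$ are retained, and that (5.5) and (5.7) give $N\int q(\Delta-u)^2\to d^2$ in $Q$-probability. Let $M^Q=M-\int u\lambda_0\,dt$. The ratio $dP_1/dQ$ is the stochastic exponential of $\int(\Delta-u)(1+u)^{-1}dM^Q$. This martingale has vanishing jumps, and its predictable variation tends to $d^2$. Rebolledo's theorem and an expansion of the logarithm give

$$\log\frac{dP_1}{dQ}=\int_0^1(\Delta-u)\,dM^Q-\frac{d^2}2+o_Q(1)\Rightarrow\mathcal N(-d^2/2,d^2).\tag{5.8}$$

∎

### 5.4 Proof of Proposition 3.5

We work on $\Omega_j$ and drop the index $j$ from $\nu,\varsigma,\Pi,\mu,\mu'$. Put $\gamma(r)=(\Delta+e+\Delta e)(\varsigma(r))$. The process $\Pi$ has drift $\sqrt\nu\gamma$, so

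$$\mathbb E_j\int_0^Tx_j\,d\Pi=\sqrt\nu\int_0^T\mathbb E_j[x_j(r)\gamma(r)]\,dr.\tag{5.9}$$

*Decomposition of the drift.* Let $p_j$ be the Taylor polynomial of $\Delta$ of degree $k$ at $t_j$. Then $g(r)=\sqrt N(\Delta-p_j)(t_j+\ell r)$ has paths in $\mathcal H_T$.

Define the deterministic clock $\bar\varsigma$ like $\varsigma$, with $Nq$ in place of $\hat\lambda$. By (LL) and (P), $|\varsigma-\bar\varsigma|\le C\ell N^{-1/4}$. Note that $\rho_NN^{-1/4}=o(N^{-1/2})$. Using (P) and the equicontinuity of the rescaled Taylor remainders, we get

$$\gamma(r)=\Delta(t_j)+\bar p(r)+N^{-1/2}g(r)+o(N^{-1/2})(1+\mu'),\tag{5.10}$$

where $\bar p(r)=e(t_j)+p_j(\bar\varsigma(r))-\Delta(t_j)$ is $\mathcal F_{t_j}$-measurable. Moreover,

$$\sqrt\nu\,\big(|\bar p|+|\gamma-\Delta(t_j)|\big)\le C\ell^{1/4}\mu',\qquad\sqrt\nu\,|\gamma|\le\varepsilon:=C\ell^{1/4}(|\mu|+\mu')=o(1).$$

*Change of measure.* Let $\tilde P$ agree with the given measure $P$ on $\mathcal F_{t_j}$ and give $S$ the intensity $\hat\lambda$ on the block. By Watanabe's theorem, under $\tilde P$ the process $\Pi$ is a standardized Poisson process with respect to $(\mathcal F_{\varsigma(r)})$. In particular $\tilde{\mathbb E}_jx_j(r)=0$ exactly.

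The density process $\Lambda$ of $P$ with respect to $\tilde P$ solves $d\Lambda=\Lambda_-\sqrt\nu\gamma\,d\Pi$. The Itô isometry gives, in conditional $L^2(\tilde P)$,

$$\Lambda(r)-1=O(\varepsilon),\qquad\Lambda(r)-1-\sqrt\nu\Delta(t_j)\Pi(r)=O(\varepsilon^2+\ell^{1/4}\mu').\tag{5.11}$$

Under $\tilde P$, the integral $\int x_j\,d\Pi$ converges with all moments to $\int x\,dB$. Together with (5.11), this proves the statements on the variance and the fourth moment.

*The mean.* Insert (5.10) in (5.9), and use $\mathbb E_jx_j(r)=\tilde{\mathbb E}_j[x_j(r)(\Lambda(r)-1)]$. We have $\nu\Delta(t_j)^2=\sqrt\ell\,q_j\mu^2$ and $\int\tilde{\mathbb E}_j[x_j\Pi]\,dr=T\langle x,B\rangle_T+o(1)$. By (5.11), the first term of (5.10) therefore contributes

$$\sqrt\ell\,\big\{Tq_j\mu^2\langle x,B\rangle_T+O(R_j)\big\}.$$

The second term contributes $O(\ell^{1/4}\mu'\varepsilon)=O(\sqrt\ell R_j)$, and the fourth is also $O(\sqrt\ell R_j)$. Since $g$ is bounded, the third contributes $\sqrt{\ell q_j}\,\{\tilde{\mathbb E}_j\int x_jg\,dr+o(1)\}$. Under $H_0$ we have $g=0$, $\mu=0$ and $\mu'=\ell^{1/4}$, which gives $\mathbb E_jU_j=o(\ell)$.

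It remains to prove that, uniformly,

$$\tilde{\mathbb E}_j\int_0^Tx_jg\,dr\ge-TH_T(x)-o(1).\tag{5.12}$$

Suppose that (5.12) fails by a fixed margin along a sequence of models, blocks and events in $\mathcal F_{t_j}$ of positive probability. Condition on these events. Along a subsequence the functional $x$ is fixed and, since $\mathcal H_T$ is compact, $(\Pi,g)$ converges in law to a pair $(B,g_\infty)$.

For $0\le r'<r$ and large $n$, Assumption (F) makes $g$ on $[0,r'+\vartheta]\cap[0,T]$ measurable with respect to $\mathcal F_{\varsigma(r)}$. Independence passes to weak limits. By continuity of the paths, the increments of $B$ after $r$ are thus independent of the pair consisting of $B$ up to $r$ and $g_\infty$ up to $r+\vartheta$.

Hence $\bar g=\mathbb E[g_\infty\mid B]$ belongs to $\mathcal A_T$ and has paths in $\mathcal H_T$, and so does $-\bar g$. The left side of (5.12), averaged over the conditioning events, converges to $T\langle x,\bar g\rangle_T\ge-TH_T(x)$. This is a contradiction. ∎

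### 5.5 Proof of Theorem 3.2

We use the construction of Section 5.3, first with $\eta$ fixed. The statistic has the form

$$\tilde T_n=N^{-1/2}\int_0^1\psi\,dM,\qquad\psi(t)=\int_{[t-2h,t)}k_n(t,t')\,dM(t'),$$

with deterministic $|k_n|\le C(Nh)^{-1/2}$ and $\mathbb E_{P_0}\int\psi^2\to1$. Put $Y_n=N^{-1/2}\int\bar x((t/\ell)-)\,dM(t)$.

Under $P_0$, and so under $Q$, the integrands $\psi(t)$ and $\bar x(t/\ell)$ have bounded fourth moments. They depend only on the Poisson increments in $[t-2h-T\ell,t]$. The predictable covariations of $\tilde T_n$ and $Y_n$ therefore have variances $O(h+T\ell)$, and the Lindeberg condition holds. By Rebolledo's theorem, every subsequential limit of $(\tilde T_n,Y_n)$ is centred normal. Its covariance is a limit of $\int\mathbb E[\psi(t)\bar x(t/\ell)]\,dt$.

For fixed $t$, the variable $\bar x(t/\ell)$ is a function of finitely many Poisson increments. The conditional expectation of $\psi(t)$ given these increments is linear in them. We may thus replace $\bar x(t/\ell)$ by its projection on their centred linear span. The norm of this projection converges to its Brownian counterpart. For large $T$, the Cauchy–Schwarz inequality and Lemma 5.3 bound the limiting covariance by

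$$\|\mathsf Px_T\|_T+1/T\le\sqrt\kappa\,d+O(\eta).$$

We next compare $Y_n$ with the integral in (5.8), which equals

$$\int(\Delta-u)\,dM-N\int(\Delta-u)u\,dt.$$

By (5.7), the first term differs from $Y_n$ by at most $\eta+o(1)$ in mean square.

For the second term, recall that $\Delta-u$ does not involve the signs. Under $Q$, the conditional mean of the current sign, given the original $\mathcal F_t$ and the earlier signs, is $m(t)$. The contributions of different periods are therefore orthogonal. By the Cauchy–Schwarz inequality, the mean square of the second term is at most

$$CN^2\rho_N^2b\ \mathbb E_Q\|\Delta-u\|^2=O(N\rho_N^2b)\to0.$$

Now let $\eta\to0$ sufficiently slowly. By (5.8), every subsequential limit of $(\tilde T_n,\log dP_1/dQ)$ under $Q$ is normal with covariance at most $\sqrt\kappa\,d$. Le Cam's third lemma gives $\limsup P_1(\tilde T_n>z)\le\Phi(\sqrt\kappa\,d-z)$. Since $P_1(\|\Delta\|\ge A\rho_N)\to1$, the theorem follows. ∎
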